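# How Many Edges Must Be Coupled? Threshold Saturation for Partially Coupled Vector Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold-saturation theorem for vector recursions averages every coordinate over the coupling window. We ask what happens when only some coordinates are coupled. For monotone recursions with a potential function, we attach a *hysteresis loss* to the uncoupled coordinates. Comparing this loss with the potential gives one sufficient and one necessary condition for density evolution to succeed.

The main application is the $(l,kl)$-regular LDPC ensemble of rate $R=1-1/k$ on the erasure channel, for a fixed integer $k\ge2$. Suppose that $m$ edges at every bit and $km$ edges at every check may leave their block. As $l\to\infty$, the least $m$ that permits saturation to the MAP threshold is
$$\left\lceil\frac{\ln l-1+o(1)}{k\ln(1/R)}\right\rceil .$$
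The converse covers all doubly stochastic couplings with vanishing rate loss. Achievability uses a wide uniform window with a long delay. At rate $1/2$, the answer is exactly three for $46\le l\le81$ and exactly four for $177\le l\le511$.

## I. Introduction

Spatially coupled low-density parity-check (LDPC) codes go back to [1]. On the binary erasure channel (BEC), coupling raises the belief-propagation (BP) threshold of a regular ensemble to its maximum-a-posteriori (MAP) threshold [2]. Yedla, Jian, Nguyen and Pfister explained this effect with potential functions, for both scalar and vector density-evolution (DE) recursions [3], [4]. Related proofs cover discontinuous scalar updates [5], general symmetric channels [6], nonbinary codes [7] and multidimensional coupling [8].

In the vector theorem of [4], each coordinate represents an edge type or a user, and all coordinates are coupled. Yet one could couple some edge types and keep the others inside their blocks, where they need no communication between blocks. Constructions of this kind include LDPC codes with sub-block locality [9] and partially coupled turbo codes [10]. Non-uniform windows that favor one direction of decoding are optimized numerically in [11]. To our knowledge, these works do not ask for the least amount of coupling that preserves the potential threshold exactly.

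In this paper, we answer that question for regular ensembles of rate $1-1/k$ and large degree on the BEC, with the coupled edges spread evenly over bits and checks. Logarithmically many coupled edges per bit are necessary and sufficient, and we find both the leading constant and the additive one. We also determine the threshold loss when there are slightly too few.

The uncoupled edges of a block form a local code, and potential is lost when the state of that code jumps. A delay in the coupled edges keeps most checks of a block unusable until its bits are almost decoded. If each bit then has fewer than about $e$ usable local checks, no jump occurs. All results concern DE, that is, the limit of infinite block size.

## II. Hysteresis of the Uncoupled Coordinates

In this section, we eliminate the uncoupled coordinates and define the loss that they cause.

### A. Notation

Vectors are ordered componentwise by $\preceq$. Given a positive diagonal $d\times d$ matrix $D$, we write $\langle x,y\rangle=\sum_\nu D_{\nu\nu}x_\nu y_\nu$, and we use the same notation for subvectors. The coordinates are split into a coupled set $S$ and an uncoupled set $T$.

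We often use the following fact. If a continuous non-decreasing self-map of a cube is iterated from $\mathbf 1$, the iterates decrease to its largest fixed point. This point dominates every vector that lies below its own image.

### B. Single-System and Local Potentials

**Definition 1** (cf. [4]). A *vector system* is a recursion $x\mapsto f(g(x))$ on $[0,1]^d$, where $f$ and $g$ are continuous, non-decreasing self-maps that vanish at $0$. We require $F'=fD$ and $G'=gD$ for scalar functions with $F(0)=G(0)=0$. The *potential* is
$$U(x)=\langle x,g(x)\rangle-G(x)-F(g(x)).$$
The map $f$ depends on a channel parameter $\varepsilon$, which is usually suppressed. The *energy gap* $\Delta E(\varepsilon)$ is the infimum of $U$ over the nonzero fixed points, and is $+\infty$ if there are none.

**Definition 2.** An *input* is a pair $z=(a,b)\in[0,1]^S\times[0,1]^S$. The *local recursion* at $z$ is
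$$x\mapsto f_T(a,g_T(b,x)),\qquad x\in[0,1]^T .$$
Let $X(z)$ be its largest fixed point, and let $Y(z)=g_T(b,X(z))$. The *response* is the non-decreasing map
$$\varphi(z)=\big(f_S(a,Y(z)),\ g_S(b,X(z))\big).$$
Responses are paired with inputs by $\langle(v,y),(a,b)\rangle=\langle v,a\rangle+\langle y,b\rangle$. The *local potential* is
$$\Psi(z;x,u)=F(a,u)+G(b,x)-\langle x,u\rangle .$$
We abbreviate $\Psi(z;x)=\Psi(z;x,g_T(b,x))$ and $\Psi(z)=\Psi(z;X(z))$.

Let $p$ be a fixed point of the vector system, and let $q=g(p)$. Then $p_T$ is a local fixed point at the input $z_p=(q_S,p_S)$, and
$$U(p)=\langle p_S,q_S\rangle-\Psi(z_p;p_T).\tag{1}$$
We call $p$ *$T$-maximal* if $p_T=X(z_p)$. The largest fixed point is $T$-maximal, because $(p_S,X(z_p))$ lies below its own image.

**Lemma 1.** Let $z\preceq z'$. Then:

i) $\Psi(z')-\Psi(z)\le\langle\varphi(z'),z'-z\rangle$.

ii) Some local fixed point $x'\succeq X(z)$ at $z'$ satisfies $\Psi(z';x')-\Psi(z)\ge\langle\varphi(z),z'-z\rangle$.

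*Proof.* Fix an input $(a,b)$, and suppose that $x\preceq f_T(a,u)$ and $u\preceq g_T(b,x)$. The gradients of $\Psi$ in $u$ and $x$ are $(f_T(a,u)-x)D$ and $(g_T(b,x)-u)D$. Hence raising $u$ to $g_T(b,x)$, or raising $x$ to $f_T(a,u)$, preserves both inequalities and does not decrease $\Psi$. Alternating these steps leads to a local fixed point at which $\Psi$ is no smaller. The same conclusion holds if both inequalities are reversed.

For ii), start at input $z'$ from $(X(z),Y(z))$. The gradient of $\Psi$ in the input is non-decreasing, so the starting value is at least $\Psi(z)+\langle\varphi(z),z'-z\rangle$.

For i), start at input $z$ from $(X(z'),Y(z'))$. The starting value is at least $\Psi(z')-\langle\varphi(z'),z'-z\rangle$. The limit is a fixed point that dominates $X(z)$, so it equals $X(z)$. ∎

**Definition 3.** A *path to $z$* is a continuous non-decreasing curve $\gamma$ of inputs from $0$ to $z$. Its *work* and *hysteresis loss* are
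$$W(\gamma)=\int_\gamma\langle\varphi,\mathrm dz\rangle,\qquad H(\gamma)=W(\gamma)-\Psi(z).$$

Since $\varphi$ is monotone along $\gamma$, this Riemann–Stieltjes integral exists. It lies between the lower and upper sums of every partition and is the limit of both.

**Remark 1.** If $T=\emptyset$, then $H=0$. In general, $H$ depends on the path. It is a multi-parameter version of the excess area under a BP EXIT curve studied in [12].

## III. Partially Coupled Systems

We now compare the hysteresis loss with the potential. The converse applies to general couplings, while achievability uses a chain.

**Definition 4.** An *$S$-coupled system* consists of $N$ positions, a set $Z$ of *seed* positions, and a doubly stochastic $N\times N$ matrix $A_\nu$ for each coordinate $\nu$. We require $A_\nu=I$ for $\nu\in T$. One DE iteration is
$$u_{i,\nu}=\sum_jA_\nu(i,j)\,g_\nu(x_j),\qquad x_{j,\nu}\leftarrow\sum_{i\notin Z}A_\nu(i,j)\,f_\nu(u_i).\tag{2}$$
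The system *decodes* if its largest fixed point is zero. The parameter $\varepsilon$ is *achievable* if there are $S$-coupled systems that decode and have arbitrarily small seed fraction $|Z|/N$.

For codes, seeds are blocks of known bits, so the seed fraction measures the rate loss.

**Definition 5.** The *chain* of length $L$, width $w$ and delay $s\ge0$ has positions $0,\dots,N-1$, where $N=L+s+w$. Its seeds are the positions $i\ge L$. For $\nu\in S$, we set $A_\nu(i,j)=1/w$ if $i-j\in\{s,\dots,s+w-1\}$ modulo $N$, and $A_\nu(i,j)=0$ otherwise.

The case $s=0$, $T=\emptyset$ is the mirror image of the chain in [4].

Consider the same recursion on $\mathbb Z$, with seeds at all $i<0$, and call its largest fixed point the *profile*. A fixed point of a finite chain, cut open along the seeds and extended by zero, lies below its image under this recursion. Thus, if the profile is zero, chains of every length decode.

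By induction from $\mathbf 1$, the profile is non-decreasing in $i$. It vanishes far to the left and tends to a single-system fixed point $p$ as $i\to\infty$. Let $q=g(p)$ and put
$$a_i=u_{i,S},\qquad b_i=x_{i,S},\qquad v_i=\mathbb 1\{i\ge0\}f_S(u_i),\qquad y_i=g_S(x_i).$$
Then
$$b_j=\frac1w\sum_{r=0}^{w-1}v_{j+s+r},\qquad a_{j+s}=\frac1w\sum_{r=0}^{w-1}y_{j-r}.\tag{3}$$
Let $z_i=(a_i,b_i)$ for $i\ge0$ and $z_i=(0,b_i)$ for $i<0$. The *profile path* is the polygon through these points. It is a path to $z_p$.

The next lemma is a discrete form of the spatial integration in [5]. A related endpoint identity appears in [8, Lem. 3.1].

**Lemma 2.** For every position $t$,
$$\langle a_{t+s},b_t\rangle\le\sum_{i\le t+s}\langle v_{i-1},a_i-a_{i-1}\rangle+\sum_{j\le t}\langle y_{j-1},b_j-b_{j-1}\rangle+\frac{\langle p_S,q_S\rangle}{w}.$$

*Proof.* By (3),
$$\langle v_{j+s-1},a_{j+s}-a_{j+s-1}\rangle+\langle y_j,b_j-b_{j-1}\rangle=\frac{\langle y_j,v_{j+s+w-1}\rangle-\langle y_{j-w},v_{j+s-1}\rangle}{w}.$$
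The sum over $j\le t$ telescopes to $\frac1w\sum_{j=t-w+1}^t\langle y_j,v_{j+s+w-1}\rangle$. Both sequences are non-decreasing, so Chebyshev's sum inequality bounds this below by $\langle a_{t+s},b_t\rangle$. Finally, $b_j-b_{j-1}\preceq p_S/w$, and the increments of $y_j$ add up to at most $q_S$. Replacing $y_j$ by $y_{j-1}$ therefore costs at most $\langle p_S,q_S\rangle/w$. ∎

The converses in [3], [6] use the decrease of the coupled potential under iteration. The next lemma refines this idea by accounting for each position separately.

**Lemma 3.** Suppose that an $S$-coupled system with seed fraction $\sigma<1$ decodes. For every $T$-maximal fixed point $p$, some path $\gamma$ to $z_p$ satisfies
$$(1-\sigma)W(\gamma)\le\langle p_S,q_S\rangle .$$

*Proof.* We define an auxiliary iteration, starting from $(v_i^0,y_i^0)=(p_S,q_S)$ at every position. In each coordinate $\nu\in S$, set $a^t=A_\nu y^t$ and $b^t=A_\nu^{\top}v^t$. With $z_i^t=(a_i^t,b_i^t)$, let $(v_i^{t+1},y_i^{t+1})$ equal $\varphi(z_i^t)$ for $i\notin Z$ and zero for $i\in Z$. Since $z_i^0=z_p$ and $\varphi(z_p)=(p_S,q_S)$, all these sequences are non-increasing.

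Put $\xi_i=\lim_tX(z_i^t)$ for $i\notin Z$ and $\xi_i=0$ for $i\in Z$. By continuity of $f$ and $g$, the array $x_i=(b_i^\infty,\xi_i)$ lies below its image under (2), so it is zero. This gives $y^\infty=0$ and $a^\infty=0$. Hence, for each $i\notin Z$, the points $z_i^t$ taken in reverse order define a polygonal path $\gamma_i$ to $z_p$.

Let $B^t=\sum_i\langle v_i^t,a_i^t\rangle$. Then
$$B^t-B^{t+1}=\sum_i\langle v_i^t,a_i^t-a_i^{t+1}\rangle+\sum_i\langle y_i^{t+1},b_i^t-b_i^{t+1}\rangle\ge\sum_{i\notin Z}\langle\varphi(z_i^t),z_i^t-z_i^{t+1}\rangle .$$
Summing over $t$ produces an upper sum for each $\gamma_i$. Thus $N\langle p_S,q_S\rangle=B^0\ge\sum_{i\notin Z}W(\gamma_i)$, and the path of least work satisfies the claim. ∎

**Theorem 1.** Consider a vector system and a set $S$ of coupled coordinates.

i) If a chain of width $w$ and delay $s$ fails to decode, then the profile has a nonzero limit $p$, and the profile path $\gamma$ satisfies
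$$U(p)\le H(\gamma)+\langle p_S,q_S\rangle/w .$$

ii) If $\varepsilon$ is achievable, then every $T$-maximal fixed point $p$ satisfies $U(p)\ge\inf_\gamma H(\gamma)$, where $\gamma$ ranges over the paths to $z_p$.

*Proof.* For i), the profile is nonzero and non-decreasing, so $p\ne0$. For $i\ge0$ we have $x_{i,T}=X(z_i)$, because raising $x_{i,T}$ to $X(z_i)$ gives an array that lies below its image. Thus $(v_i,y_i)\preceq\varphi(z_i)$ for all $i$, with equality for $i\ge0$. Also $v_{i-1}=0$ for $i\le0$. The two sums in Lemma 2 are therefore bounded by a lower sum for $\gamma$. Letting $t\to\infty$ gives
$$(1-1/w)\langle p_S,q_S\rangle\le W(\gamma).$$
Lemma 1 i) gives $\Psi(z_p)\le\lim_i\Psi(z_i)=\Psi(z_p;p_T)$. Together with (1), this proves i).

For ii), let $\sigma\to0$ in Lemma 3 and use (1). ∎

**Remark 2.** For $T=\emptyset$, part i) recovers the saturation theorem of [4], with the width condition $w>\operatorname{Tr}(D)/\Delta E$ when $\Delta E>0$.

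## IV. Applications

In this section, we compute the hysteresis loss of regular ensembles and use a delay to control it. We then treat the two-user problems of [4].

### A. Regular LDPC Codes on the BEC

Fix an integer $k\ge2$, and let $R=1-1/k$, $l=m+n$ and $K=kn$. Each bit has one edge of each of $m$ coupled types, together with $n$ uncoupled edges. Each check has $k$ edges of each coupled type, together with $K$ uncoupled edges. DE is a vector system with $D=\operatorname{diag}(1,\dots,1,n)$ and
$$F(a,u)=\varepsilon u^n\prod_{\nu=1}^ma_\nu,\qquad G(b,x)=\sum_{\nu=1}^mb_\nu+nx-\frac{1-(1-x)^K\prod_\nu(1-b_\nu)^k}{k}.$$
Unless stated otherwise, $m\ge1$ and $n\ge3$.

For $j\ge3$, let $g_j(x)=1-(1-x)^{kj-1}$ and define
$$\rho_j(x)=(1-x)^{kj-2}\big(1-x+(j-1)(kj-1)x\big),$$
$$Q_j(x)=(j-1)xg_j(x)-j\int_0^xg_j=\frac1k-x-(1-x)^{kj-1}\Big((j-1)x+\frac{1-x}{k}\Big).$$
The function $Q_j$ is the fixed-point potential of the $(j,kj)$ ensemble, and $Q_j'=\rho_j-1$.

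**Lemma 4.**

i) The function $\rho_j$ increases strictly from $1$ to a maximum $\hat\rho_j$ at a point $\hat x_j$, and then decreases strictly to $0$. Moreover, $j/e<\hat\rho_j<(j+1)/e$.

ii) The function $Q_j$ has exactly one zero $\beta_j$ in $(0,1]$, and $\hat x_j<\beta_j<1/k$. For each $\beta<\beta_j$, the ratio $Q_j(x)/x^2$ has a positive lower bound on $(0,\beta]$. For large $j$, we have $\beta_j>1/k-1/j^2$.

iii) The nonzero fixed points are the vectors $p\mathbf 1$ with $\varepsilon=p/g_l(p)^{l-1}$, and $\Delta E=Q_l(p)$ for the largest of them. Let $\varepsilon^*=\beta_l/g_l(\beta_l)^{l-1}$. Then $\Delta E(\varepsilon)>0$ for $\varepsilon<\varepsilon^*$, and $\Delta E(\varepsilon)\to0$ as $\varepsilon\uparrow\varepsilon^*$.

*Proof.* i) The function $\rho_j$ is strictly log-concave, and differentiation gives
$$\hat x_j=\frac{j-2}{(j-1)(kj-1)-1},\qquad\hat\rho_j=t\Big(1+\frac{1-1/t}{kj-2}\Big)^{-(kj-2)},\qquad t=j-1 .$$
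From $\theta-\theta^2/2\le\ln(1+\theta)\le\theta$ and $kj-2\ge2t$, we get $te^{1/t}\le e\hat\rho_j\le te^{5/(4t)}$. For $t\ge2$, these bounds lie strictly between $t+1$ and $t+2$.

ii) By i), $Q_j$ increases from $0$ up to a point beyond $\hat x_j$ and then decreases. Also $Q_j(1/k)<0$ and $Q_j''(0)=(j-2)(kj-1)>0$. Finally, $Q_j(1/k-1/j^2)$ equals $1/j^2$ minus an exponentially small term.

iii) At a fixed point, neither $p_\nu q_\nu$ nor $(1-p_\nu)(1-q_\nu)$ depends on $\nu$. Since $k\ge2$ implies $p_\nu\le q_\nu$, all $p_\nu$ are equal. Substitution gives the stated equation and $U=Q_l(p)$.

The derivative of $x/g_l(x)^{l-1}$ has the sign of $-Q_l'(x)$. This function therefore decreases from $+\infty$ and then increases to $1$, and the largest fixed point lies on its increasing branch. If there are two nonzero fixed points, then $U(x\mathbf 1)$ has derivative $l(x-\varepsilon g_l^{l-1})g_l'\le0$ between them. The remaining claims follow from ii). ∎

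The number $\varepsilon^*$ is the potential threshold. It equals the MAP threshold of the $(l,kl)$ ensemble [12].

### B. The Loss of the Local Code

The local recursion depends on the input only through
$$\alpha=\varepsilon\prod_\nu a_\nu,\qquad c=\prod_\nu(1-b_\nu)^k .$$
Here $c$ is the probability that a check receives no erasure on its coupled edges. Along any path, $\alpha$ is non-decreasing and $c$ is non-increasing. With $u=1-c(1-x)^{K-1}$, the local fixed points solve $x=\alpha u^{n-1}$. Up to a term that does not depend on $x$,
$$\Psi(z;x)=\alpha u^n+nx(1-u)+\frac ck(1-x)^K,\qquad\frac{\partial\Psi}{\partial x}=n(\alpha u^{n-1}-x)\frac{\partial u}{\partial x}.\tag{4}$$

Let $\alpha_c(x)=x/u^{n-1}$. Its derivative has the sign of $1-c\rho_n(x)$, and $\alpha_c(1)=1$. Let $\bar\alpha(c)$ be its minimum on $[\hat x_n,1]$, attained at $x_+(c)$. Both are continuous and non-decreasing in $c$, and $\bar\alpha(c)\ge\hat x_n$. There are two cases.

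- If $c\hat\rho_n\le1$, then $\alpha_c$ is strictly increasing and the local fixed point is unique. We set $x_-(c)=x_+(c)=\hat x_n$.
- If $c\hat\rho_n>1$, then $\alpha_c$ increases, decreases on an interval that contains $\hat x_n$ and ends at $x_+(c)$, and increases again. For $c=1$, the first branch is replaced by the fixed point $0$. At $\alpha=\bar\alpha(c)$ there are exactly two local fixed points, $x_-(c)<\hat x_n<x_+(c)$.

**Definition 6.** Let $h(c)=\Psi(z;x_-(c))-\Psi(z;x_+(c))$, evaluated from (4) at $\alpha=\bar\alpha(c)$. An input is *high* if $\alpha\ge\bar\alpha(c)$, or equivalently $X(z)\ge\hat x_n$. Otherwise it is *low*. The first high point of a path, if there is one, is its *transition point*.

**Lemma 5.** The function $h$ is continuous and non-decreasing, and it vanishes exactly when $c\hat\rho_n\le1$. A path with no transition point has $H=0$. A path whose transition point has $c=c^\circ$ has $H=h(c^\circ)$.

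*Proof.* Continuity follows from that of $x_\pm$. If $c\hat\rho_n>1$, then $\alpha_c>\bar\alpha(c)$ on $(x_-,x_+)$, so $h(c)>0$ by (4).

In this range, $x_\pm$ are smooth functions of $c$. Since $\Psi$ is stationary at fixed points and $\alpha_c$ is stationary at $x_+$,
$$h'=-\bar\alpha\,(u_+^n-u_-^n)\,\frac{(n-1)(1-x_+)^{K-1}}{u_+}+\frac{(1-x_-)^K-(1-x_+)^K}{k}.$$
Because $x_\pm=\bar\alpha u_\pm^{n-1}$, we have
$$(n-1)\,\bar\alpha\,(u_+^n-u_-^n)=n\int_{u_-}^{u_+}u\,\mathrm d(\bar\alpha u^{n-1})\le nu_+(x_+-x_-).$$
The first term of $h'$ is therefore at least $-n(1-x_+)^{K-1}(x_+-x_-)$. By convexity, the second is at least $n(1-x_+)^{K-1}(x_+-x_-)$. Hence $h'\ge0$.

Now let $z\preceq z'$. If both are low, then $z'$ has only one local fixed point. If both are high, then $X(z)\ge x_+(c)\ge x_+(c')$, so $z'$ has only one local fixed point in $[X(z),1]$. In either case $x'=X(z')$ in Lemma 1 ii).

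On a piece of a path that is entirely low or entirely high, Lemma 1 thus places the increment of $\Psi$ between all lower and upper sums. The work on that piece equals this increment.

The input $0$ is low and $\Psi(0)=0$. At a transition point, $\alpha=\bar\alpha(c^\circ)$ and $X=x_+(c^\circ)$. The limit of $X$ from below is a fixed point no larger than $\hat x_n$, so it is $x_-(c^\circ)$. Thus $\Psi$ drops by $h(c^\circ)$ at the transition, which proves the formula for $H$. ∎

### C. The Effect of a Delay

By Lemma 5, the transition should occur while $b$ is as large as possible. A long delay forces $b$ almost up to $\beta_m$ before the transition can occur.

**Lemma 6.** Let $m\ge3$ and $0<\eta<\beta_m$. There is an integer $M$, independent of $\varepsilon$, with the following property. If $w\ge M$ and $s>Mw$, then any transition point of the profile path has
$$c^\circ\le(1-\beta_m+\eta)^{km}.$$

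*Proof.* The $m$ coupled coordinates of the profile agree by symmetry, so we treat $a_i,b_i,v_i,y_i$ as scalars. Let $x_i,u_i$ denote the uncoupled coordinates. Then
$$x_i\le a_i^m,\qquad a_i\le y_{i-s},\qquad g_m(b_i)\le y_i\le g_m(b_i)+Kx_i .\tag{5}$$
Take $\delta\in(0,1)$ so small that $\delta^m<\hat x_n$ and $K\delta^m\le\delta/2$, and let $M=\lceil\delta^{-m}\rceil$.

If $y_j<\delta$ for all $j$, the whole path is low. Otherwise, let $J$ be the first position with $y_J\ge\delta$. For every $j<J+s$, (5) gives $a_j<\delta$. At these positions, $z_j$ is low and $x_j\le\delta^m$.

Since $y_j$ is non-decreasing and lies in $[0,1]$, some $t\in\{J+w,J+2w,\dots,J+Mw\}$ has $y_t-y_{t-w}\le1/M$. Note that $t<J+s$. Write $b=b_t$ and $a=a_{t+s}$. By (3) and (5),
$$a\ge y_{t-w}\ge g_m(b)-1/M .$$
Also $\delta\le y_t\le kmb+K\delta^m$, so $\delta\le2kmb$.

We now bound the two sums in Lemma 2. We have $v_i=\kappa_ia_i^{m-1}$, where $\kappa_i=\mathbb 1\{i\ge0\}\varepsilon u_i^n$ is non-decreasing. Since $v_{t+s}\le b$ by (3),
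$$\sum_{i\le t+s}v_{i-1}(a_i-a_{i-1})\le\frac{\kappa_{t+s}\,a^m}{m}=\frac{v_{t+s}\,a}{m}\le\frac{ab}{m}.$$
By (5),
$$\sum_{j\le t}y_{j-1}(b_j-b_{j-1})\le\int_0^bg_m+K\delta^m .$$
Each inner product in Lemma 2 has $m$ equal terms. That lemma therefore gives
$$(m-1)ab-m\int_0^bg_m\le mK\delta^m+m/w .$$
Using the lower bound on $a$, and then $m\ge3$ and $\delta\le2kmb$, we obtain
$$Q_m(b)\le m(K+2)\delta^m\le4k^2m^3(K+2)\,\delta\,b^2 .$$
If $\delta$ is small enough in terms of $k,m,n,\eta$, Lemma 4 ii) forces $b>\beta_m-\eta$. Since $z_t$ is low, any transition point comes later on the path, where $c\le(1-b)^{km}$. ∎

**Theorem 2.** Consider the $(l,kl)$-regular ensemble on the BEC, with integer $k\ge2$, $m\ge1$ coupled edges per bit and $n=l-m\ge3$ uncoupled edges per bit.

i) If $m\ge3$ and $\Delta E(\varepsilon)>h\big((1-\beta_m)^{km}\big)$, then chains of every length decode once $w$ and $s/w$ are large enough. In particular, if $m\ge3$ and
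$$(n+1)(1-\beta_m)^{km}\le e,\tag{6}$$
then every $\varepsilon<\varepsilon^*$ is achievable.

ii) If $\Delta E(\varepsilon)<h(R^{km})$, then $\varepsilon$ is not achievable. In particular, the supremum of the achievable parameters is strictly below $\varepsilon^*$ whenever
$$nR^{km}\ge e .\tag{7}$$

*Proof.* For i), use the continuity of $h$ to choose $\eta$ with
$$\Delta E>h\big((1-\beta_m+\eta)^{km}\big)+\eta .$$
Take $w$ and $s$ as in Lemma 6, with $w\ge m/\eta$. If a chain failed to decode, Theorem 1 i) and Lemmas 5 and 6 would contradict this inequality. Letting $L\to\infty$ shows that $\varepsilon$ is achievable. Under (6), Lemmas 4 and 5 give $h((1-\beta_m)^{km})=0$, so the conclusion applies to all $\varepsilon<\varepsilon^*$.

For ii), let $p\mathbf 1$ be the largest fixed point. It is $T$-maximal and has potential $\Delta E$. All paths have $H\ge0$, so Theorem 1 ii) settles the case $\Delta E<0$.

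Otherwise $p\le\beta_l<1/k$. Also $h(R^{km})>0$, so $R^{km}\hat\rho_n>1$. Since $\hat x_n<1/k$,
$$\rho_l(\hat x_n)\ge(1-\hat x_n)^{km}\hat\rho_n\ge R^{km}\hat\rho_n>1 .$$
Thus $x/g_l(x)^{l-1}$ is still decreasing at $\hat x_n$, and hence $p>\hat x_n$. The input of this fixed point is high. Every path to it therefore has a transition point, with $c^\circ\ge(1-p)^{km}\ge R^{km}$. Lemma 5 gives $H\ge h(R^{km})>\Delta E$ for all these paths, and Theorem 1 ii) applies.

Under (7), Lemmas 4 and 5 give $h(R^{km})>0$. The last claim follows because $\Delta E\to0$ as $\varepsilon\uparrow\varepsilon^*$, and $\Delta E\le0$ for $\varepsilon\ge\varepsilon^*$. ∎

### D. The Least Number of Coupled Edges

Let $\varepsilon(l,m)$ be the supremum of the achievable parameters, and let $m^*(l)$ be the least $m$ with $\varepsilon(l,m)=\varepsilon^*$. The value $m=0$ gives only the uncoupled BP threshold, while $m=l$ gives $\varepsilon^*$ by Theorem 1.

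**Corollary 1.** Fix an integer $k\ge2$, and let $\mu(l)=(\ln l-1)/(k\ln(1/R))$. For every $\eta>0$ and all large $l$,
$$\lceil\mu(l)-\eta\rceil\le m^*(l)\le\lceil\mu(l)+\eta\rceil .$$

*Proof.* If $1\le m<\mu-\eta$, then $nR^{km}\ge(1-o(1))\,eR^{-k\eta}$, so (7) holds for large $l$. For $m=\lceil\mu+\eta\rceil$, Lemma 4 ii) gives $(1-\beta_m)^{km}=(1+o(1))R^{km}$. The left side of (6) is then at most $(1+o(1))\,eR^{k\eta}$. ∎

**Corollary 2.** At rate $1/2$, we have $m^*(l)=3$ for $46\le l\le81$ and $m^*(l)=4$ for $177\le l\le511$.

*Proof.* Condition (7) excludes $m=1$ for $l\ge12$, $m=2$ for $l\ge46$, and $m=3$ for $l\ge177$. Direct evaluation gives $Q_3(0.43)>0$ and $Q_4(0.48)>0$, so $\beta_3>0.43$ and $\beta_4>0.48$. Condition (6) then follows from $79\cdot0.57^6<e$ and $508\cdot0.52^8<e$. ∎

**Remark 3.** The fully coupled $(3,6)$ ensemble saturates at about $0.488$. The $(81,162)$ ensemble, also with three coupled edges per bit, saturates within $10^{-45}$ of the Shannon limit $1/2$. Indeed, $\varepsilon^*\ge\beta_{81}$ and $Q_{81}(1/2-10^{-45})>0$. This is a statement about the limit of large width and delay.

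**Corollary 3.** Fix an integer $k\ge2$, and let $l,m\to\infty$ with $lR^{km}\to\lambda\in(e,\infty)$. Let $\xi_+>1$ solve $\lambda\xi e^{-\xi}=1$. Let $\xi_-<1$ be the other point at which $\xi\exp(\lambda e^{-\xi})$ takes the same value as at $\xi_+$. Then
$$kl\,\big(\varepsilon^*-\varepsilon(l,m)\big)\to(1+\xi_-)(1+\lambda e^{-\xi_-})-(1+\xi_+)(1+\lambda e^{-\xi_+}).$$

*Proof.* Both arguments $c$ of $h$ in Theorem 2 satisfy $nc\to\lambda$. Put $x=\xi/K$. Locally uniformly in $\xi$,
$$c\rho_n(x)\to\lambda\xi e^{-\xi},\qquad K\alpha_c(x)\to\xi\exp(\lambda e^{-\xi}).$$
Hence $Kx_\pm\to\xi_\pm$. At a fixed point, $\alpha u^n=xu$, so $K$ times the expression for $\Psi$ in (4) tends to $(1+\xi)(1+\lambda e^{-\xi})-1$. Thus $Kh(c)$ tends to the stated limit for both values of $c$.

Uniformly for $\varepsilon\in[1/(2k),1/k]$, the largest fixed point differs from $\varepsilon$ by a term exponentially small in $l$. Therefore $\Delta E=1/k-\varepsilon+o(1/l)$ and $\varepsilon^*=1/k+o(1/l)$. The two parts of Theorem 2 now give matching bounds. ∎

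**Remark 4.** The limiting local recursion has the form $\xi=\theta e^{-\zeta}$, $\zeta=\lambda e^{-\xi}$. Its symmetric version governs the leaf-removal algorithm of Karp and Sipser [13], which has the same critical value $e$.

### E. Two-User Problems with One Uncoupled User

For both the noisy Slepian–Wolf problem and the erasure multiple-access channel of [4], the potentials have the form
$$F=\theta_1L_1(u_1)+\big(\theta_2+\theta L_1(u_1)\big)L_2(u_2),\qquad G=G_1(x_1)+G_2(x_2).$$
Here $L_i$ is the node-perspective bit degree distribution of code $i$, and $D=\operatorname{diag}(L_1'(1),L_2'(1))$. The constants are non-negative, with $\theta_i+\theta\le1$. Assume that all node degrees are at least two.

Let code 2, used alone and unpunctured on the BEC, have design rate $R_2$ and BP threshold $\varepsilon_2^{\rm BP}$. Its gap to capacity is $\delta_2=1-R_2-\varepsilon_2^{\rm BP}$.

**Corollary 4.** Couple only user 1. If $\Delta E(\varepsilon)>\delta_2$ and $w>L_1'(1)/(\Delta E(\varepsilon)-\delta_2)$, then chains of every length and delay decode.

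*Proof.* The local recursion is DE for code 2 with erasure probability $\tau=\theta_2+\theta L_1(a)$. At its largest fixed point, put
$$E(\tau)=L_2(Y),\qquad P(\tau)=\tau L_2(Y)+G_2(X)-L_2'(1)XY .$$
Every path to $(a,b)$ has $H=\int_{\theta_2}^{\tau}E-P(\tau)$. Lemma 1 i), applied to the system with potentials $\tau L_2(u)$ and $G_2(x)$, gives $P(1)-P(\tau)\le\int_\tau^1E$. Moreover, $P(1)=R_2$, $E\le1$, and $E=0$ below $\varepsilon_2^{\rm BP}$. Hence $H\le\delta_2$, and Theorem 1 i) applies. ∎

## V. Conclusions

For monotone vector recursions with a potential, the cost of leaving coordinates uncoupled is bounded on both sides by their hysteresis loss. For regular codes of rate $1-1/k$ on the BEC, with evenly spread coupled edges, a delay makes the two bounds agree asymptotically. The fraction of edges that must be coupled is then of order $(\ln l)/l$.

Conditions (6) and (7) leave a range of degrees undecided for each $m$, and the achievability argument needs $m\ge3$. We have not optimized the width or the delay. Whether the logarithmic law extends to other channels remains open.

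## References

[1] A. J. Felström and K. S. Zigangirov, "Time-varying periodic convolutional codes with low-density parity-check matrix," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2181–2191, 1999.

[2] S. Kudekar, T. J. Richardson, and R. L. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inform. Theory*, vol. 57, pp. 803–834, 2011.

[3] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," arXiv:1309.7910.

[4] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled vector recursions," arXiv:1208.4080.

[5] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273.

[6] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," arXiv:1309.7543.

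[7] I. Andriyanova and A. Graell i Amat, "Threshold saturation for nonbinary SC-LDPC codes on the binary erasure channel," arXiv:1311.2003.

[8] K. Kasai, "Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC," arXiv:2609.24568.

[9] E. Ram and Y. Cassuto, "Spatially coupled LDPC codes with sub-block locality," arXiv:1910.12217.

[10] M. Qiu, X. Wu, A. Graell i Amat, and J. Yuan, "Analysis and design of partially information- and partially parity-coupled turbo codes," arXiv:2012.13082.

[11] L. Schmalen, V. Aref, and F. Jardel, "Non-uniformly coupled LDPC codes: Better thresholds, smaller rate-loss, and less complexity," arXiv:1701.07629.

[12] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inform. Theory*, vol. 54, pp. 5277–5307, 2008.

[13] R. M. Karp and M. Sipser, "Maximum matchings in sparse random graphs," in *Proc. 22nd IEEE Symp. on Foundations of Computer Science*, pp. 364–375, 1981.
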